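\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}

\newenvironment{dwd}[1][Proof]{\par\noindent{\bf #1.}}{\par\rightline{$\blacksquare$}}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\ccI{{\cal I}}
\def\ccH{{\cal H}}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf A determinant form of the Koml\'os theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a nonzero matrix with columns of Euclidean norm at most one, and let $D\in(0,1]$ be the largest value of $|\det B|^{1/k}$ over all $k$ and all $k\times k$ submatrices $B$ of $M$. We prove that the columns have a signed sum of maximum norm at most $CD\log(e/D)$, where $C$ is universal. Up to the value of $C$ this contains the Koml\'os theorem, and it is stronger when $D$ is small. The order $D\log(e/D)$ is best possible. Since $D/2$ is a lower bound for the hereditary discrepancy, the latter is determined for every such matrix within a factor $O(\log(e/D))$, whatever the dimensions. The proof is not algorithmic, and it does not lower the known worst-case Koml\'os constant.
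\end{abstract}

\section{History}

Let $M$ be a real $d\times n$ matrix with columns $v_1,\ldots,v_n$, and let $M_S$ consist of the columns with indices in $S\subset[n]$. We write
\[
\disc(M)=\min_{x\in\{-1,1\}^n}\Big\|\sum_{j=1}^n x_jv_j\Big\|_\infty,
\qquad \herdisc(M)=\max_{S\subset[n]}\disc(M_S).
\]
We call $M$ a \emph{Koml\'os matrix} if $\|v_j\|_2\ls1$ for all $j$. Koml\'os asked whether the discrepancy of these matrices is bounded. For a long time the record was Banaszczyk's estimate $O(\sqrt{\log 2d})$ \cite{Ban}. The Gram--Schmidt walk (GSW) of \cite{BDGL} attains it algorithmically, and its subgaussian constant was found in \cite{HSSZ}. Bednorz and Godlewski \cite{BG} refined that analysis to a bound that depends on the matrix,
\begin{equation}\label{eq:BG}
\disc(M)\ls 2\max\Big(1,\sqrt{2\E\max_{i}Z_{e_i}}\sqrt{\log\E\hat T}\Big).
\end{equation}
Here $Z_{e_i}\in[0,1]$ is a random variance proxy for the $i$-th row, and $\hat T\ls\min(d,n)$ counts the nontrivial steps of the walk.

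Bansal and Jiang \cite{BJ} then reached the order $\log^{1/4}n$, up to powers of $\log\log n$. In 2026 Guo, Fang and Lu \cite{GFL} settled the question.

\begin{theo}[\cite{GFL}]\label{th:GFL}
Every Koml\'os matrix satisfies $\disc(M)<3\sqrt{2\pi}$.
\end{theo}

An elementary proof, with a larger constant, is given in \cite{KL}. The constant was lowered to $6.9013$ by Akbas and Sra \cite{AS} and to $6.84$ by Ercan \cite{Erc}. By an example of Kunisky \cite{Kun} it cannot go below $1+\sqrt2$.

For an individual matrix a constant bound can be far from the truth. The classical obstruction to small discrepancy is the quantity
\[
D(M)=\max_{k\gs1}\ \max_{|I|=|J|=k}|\det M_{I,J}|^{1/k}.
\]
Lov\'asz, Spencer and Vesztergombi \cite{LSV} proved the lower estimate in the next theorem. The upper one is due to Jiang and Reis \cite{JR}, who sharpened a result of Matou\v sek \cite{Mat}.

\begin{theo}[\cite{LSV,JR}]\label{th:JR}
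Every real $d\times n$ matrix satisfies
\[
\tfrac12D(M)\ls\herdisc(M)\ls C\,D(M)\sqrt{\log 2d\,\log 2n}.
\]
\end{theo}

Here and below $C$ and $c$ are positive universal constants, which may change from line to line.

\section{Main results}

For a Koml\'os matrix Hadamard's inequality gives $D(M)\ls1$. Theorem \ref{th:GFL} is free of the dimensions but gains nothing when $D(M)$ is small. Theorem \ref{th:JR} does gain, but it deteriorates as $d$ and $n$ grow. Our main result has both advantages.

\begin{theo}\label{th:main}
Let $M\neq0$ be a Koml\'os matrix and $D=D(M)$. Then
\begin{equation}\label{eq:main}
\disc(M)\ls\herdisc(M)\ls C\,D\log\frac eD .
\end{equation}
Moreover,
\begin{equation}\label{eq:main2}
\herdisc(M)\ls C\,D\sqrt{\log\frac eD\,\log 2n}.
\end{equation}
Conversely, for every $\delta\in(0,1]$ there is a Koml\'os matrix with $D(M)\ls\delta$ and $\disc(M)\gs c\,\delta\log(e/\delta)$.
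\end{theo}

Since $D\log(e/D)\ls1$, inequality \eqref{eq:main} implies Theorem \ref{th:GFL} and \eqref{eq:BG} up to a universal factor. Unlike those bounds, it tends to zero with $D$. We do not optimize $C$, so for $D$ of order one the constant $6.84$ of \cite{Erc} remains numerically better.

By scaling, any nonzero matrix $A$ with largest column norm $\rho$ satisfies
\begin{equation}\label{eq:scaled}
\frac12\ls\frac{\herdisc(A)}{D(A)}\ls C\log\frac{e\rho}{D(A)} .
\end{equation}
No entry of $A$ exceeds $D(A)$ in absolute value, so $\rho/D(A)\ls\sqrt d$. Hence \eqref{eq:main2} also contains the upper estimate of Theorem \ref{th:JR}, though not the algorithm of \cite{JR}. For sparse matrices the dimensions disappear.

\begin{coro}\label{co:sparse}
If each column of $A$ has at most $t\gs1$ nonzero entries, then
\[
\herdisc(A)\ls C\,D(A)\log 2t .
\]
If $A_1,\ldots,A_k$ are such matrices with $n$ columns and $\herdisc(A_l)\ls H$ for all $l$, then the matrix formed by all their rows has hereditary discrepancy at most $CH\sqrt k\log 2t$.
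\end{coro}

The second statement is a dimension-free version of the union bounds in \cite{Mat,JR}.

We can also state the result in terms of variances, as in \eqref{eq:BG}. Let $\zeta(M)$ be the least number such that for every $S\subset[n]$ some random $X\in\{-1,1\}^S$ has $\E(M_SX)_i^2\ls\zeta(M)$ for all $i$. The Laplace transform estimate of \cite{BG} gives $\E(MX)_i^2\ls\E Z_{e_i}$ for the GSW. Thus $\zeta(M)$ is at most the largest value of $\E Z_{e_i}$ over the rows and over the walks on all the matrices $M_S$.

\begin{coro}\label{co:var}
If $M\ne0$ is a Koml\'os matrix and $\zeta=\zeta(M)$, then
\[
\sqrt\zeta\ls\herdisc(M)\ls C\sqrt\zeta\,\log(e+1/\zeta).
\]
\end{coro}

So, once the variances are controlled on all subsets of columns, neither the running time nor the floor $2$ in \eqref{eq:BG} is needed.

The same proof gives a companion bound with a smaller power of the logarithm. Let $\gamma_2(M)$ be the least $\gamma$ such that $M=UW$, where the rows of $U$ have norm at most $\gamma$ and the columns of $W$ have norm at most $1$. It is known that $\herdisc(M)\ls C\gamma_2(M)\sqrt{\log 2d}$ \cite{MNT}.

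\begin{theo}\label{th:gamma}
If $M\neq 0$ is a Koml\'os matrix, then $\gamma=\gamma_2(M)\ls1$ and
\[
\herdisc(M)\ls C\gamma\sqrt{\log(e/\gamma)}.
\]
\end{theo}

For example, if $\Pi$ is the orthogonal projection onto the span of the $v_j$, then $M=\Pi M$ gives $\gamma^2\ls\max_i\Pi_{ii}$. Theorem \ref{th:main} does not follow from Theorem \ref{th:gamma}: in Section \ref{sec:last} we give Koml\'os matrices with $\gamma\gs1/2$ and $D\to0$.

The main new step is Proposition \ref{pr:crit}. A Gaussian measure bound of the form $e^{-cn}$ usually gives only a partial coloring \cite{Glu,Gia}. We show that such a bound gives a full coloring at once, provided it holds for a family of lifts of the body in which each variable is replaced by a dyadic step function. Section \ref{sec:gauss} reduces the Gaussian measure of a lift to a determinant, and Section \ref{sec:det} estimates this determinant.

\section{Dyadic lifts}

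Let $\ccI_k$ be the partition of $[0,1)$ into $2^k$ half-open intervals of equal length. A \emph{choice of levels} is a sequence of integers $k_1,\ldots,k_n\gs0$. Given one, we put
\[
N_j=2^{k_j},\qquad N=\sum_{j=1}^nN_j,
\]
and index the coordinates of $\R^N$ by the pairs $(j,I)$ with $j\in[n]$ and $I\in\ccI_{k_j}$. A point $x\in\R^N$ defines a step function $t\mapsto x(t)\in\R^n$ by $x_j(t)=x_{j,I}$ for $t\in I$. The \emph{lift} of a set $K\subset\R^n$ is
\[
K^\sharp=\{x\in\R^N:\ x(t)\in K\text{ for all }t\in[0,1)\}.
\]

The next lemma begins with a known construction. The cut-off at $3$ and the passage to lengths of fibres come from \cite{GFL}, where they describe Banaszczyk's transform. Keeping one auxiliary coordinate for each sign follows \cite{KL,Erc}. Weights obtained by separation also appear in \cite{GFL}, as coefficients of directional variations. Here they determine the levels.

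\begin{lema}\label{le:lift}
Let $K\subset[-3,3]^n$ be a nonempty compact convex set disjoint from $\{-1,1\}^n$. Then there is a choice of levels such that, for $X$ uniform on $[-3,3]^N$,
\[
\P(X\in K^\sharp)\ls e^{-N/36}.
\]
\end{lema}

\begin{dwd}
We define $K_0=K,K_1,\ldots,K_n$ inductively. At step $j$ write a point of $\R^n$ as $(z,y)$, where $y$ is the $j$-th coordinate, and set
\[
K_j=\{(z,y'-y):\ y\ls y',\ (z,y)\in K_{j-1},\ (z,y')\in K_{j-1}\}.
\]
This is a linear image of a nonempty compact convex set, so it is nonempty, compact and convex. It arises from $K_{j-1}$ by replacing each nonempty fibre $F$ in direction $j$ with $[0,|F|]$. In particular $K_j\subset[0,6]^j\times[-3,3]^{n-j}$.

Every closed subinterval of $[-3,3]$ of length at least $2$ contains $1$ or $-1$. So if $(z,y)\in K_j$ and $y\gs2$, then $(z,1)$ or $(z,-1)$ belongs to $K_{j-1}$. Applied for $j=n,\ldots,1$, this would turn a point of $K_n\cap[2,\infty)^n$ into a sign vector in $K$. Hence $K_n$ and $[2,\infty)^n$ are disjoint, and they can be strictly separated. The separating functional is bounded below on $[2,\infty)^n$, so its coefficients $a_j$ are nonnegative, and
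\begin{equation}\label{eq:sep}
\max_{x\in K_n}\sum_ja_jx_j<2a,\qquad\text{where } a=\sum_ja_j .
\end{equation}
By compactness, \eqref{eq:sep} survives a small increase of all the $a_j$. After rescaling we may therefore assume that $a_j\gs1$ for all $j$. We choose the levels so that
\[
N_j\ls a_j<2N_j .
\]

Let $X^{(j)}\in\R^N$ have independent coordinates, the coordinate $(l,I)$ being uniform on $[0,6]$ for $l\ls j$ and uniform on $[-3,3]$ for $l>j$. We claim that
\begin{equation}\label{eq:mono}
\P\big(X^{(j-1)}\in K_{j-1}^\sharp\big)\ls\P\big(X^{(j)}\in K_j^\sharp\big).
\end{equation}
Fix the coordinates $(l,I)$ with $l\neq j$, which have the same law on both sides. For each $t$ they determine a fibre $F(t)\subset[-3,3]$ of $K_{j-1}$ in direction $j$. If some $F(t)$ is empty, the conditional probability on the left is zero. Otherwise the two conditional probabilities are
\[
\prod_{I\in\ccI_{k_j}}\frac16\Big|\bigcap_{t\in I}F(t)\Big|
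\qquad\text{and}\qquad
\prod_{I\in\ccI_{k_j}}\frac16\min_{t\in I}|F(t)| .
\]
The first does not exceed the second, which proves \eqref{eq:mono}.

If $X^{(n)}\in K_n^\sharp$, we apply \eqref{eq:sep} to $X^{(n)}(t)$ and integrate over $t$ to get
\[
\sum_{(j,I)}\frac{a_j}{N_j}X^{(n)}_{j,I}<2a .
\]
The left side is a sum of independent variables with mean $3a$. The squared lengths of their ranges add up to $36\sum_ja_j^2/N_j\ls72a$. By Hoeffding's inequality the event has probability at most $\exp(-2a^2/(72a))\ls e^{-N/36}$. Together with \eqref{eq:mono} this proves the lemma.
\end{dwd}

From now on $G$ is a standard Gaussian vector in $\R^N$.

\begin{prop}\label{pr:crit}
Let $K\subset\R^n$ be closed, convex and symmetric about the origin. If $\P(G\in K^\sharp)>e^{-N/36}$ for every choice of levels, then $3K$ contains a point of $\{-1,1\}^n$.
\end{prop}

\begin{dwd}
Let $V$ be uniform on $[-1,1]^N$. We first check that
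\begin{equation}\label{eq:peak}
\P(V\in K^\sharp)\gs\P(G\in K^\sharp),
\end{equation}
which is a case of Kanter's comparison \cite{Kan}. Replace the Gaussian coordinates by uniform ones, one at a time. Given that the coordinate being replaced equals $y$, the probability of the symmetric convex set $K^\sharp$ is an even function of $y$. By Pr\'ekopa's theorem it is log-concave, so it is nonincreasing in $|y|$. For a standard normal $g$ and $y\gs0$ we have $\P(|g|\ls y)\ls\min(1,y)$, and the right side is the corresponding probability for the uniform law. So no replacement decreases the probability, and \eqref{eq:peak} follows.

If $3K$ contained no sign vector, Lemma \ref{le:lift} for $3K\cap[-3,3]^n$ and $X=3V$ would give levels with $\P(V\in K^\sharp)\ls e^{-N/36}$. This contradicts \eqref{eq:peak} and the assumption.
\end{dwd}

\section{Analysis of the Gaussian measure}\label{sec:gauss}

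In this section and the next, $M\ne0$ is a Koml\'os matrix and $\eta=1/400$. For $p\in[0,\infty)^d$ we write $|p|=\sum_ip_i$. Given a choice of levels, let $Q_p$ be the positive semidefinite $N\times N$ matrix defined by
\[
\langle Q_px,x\rangle=\sum_{i=1}^dp_i\int_0^1(Mx(t))_i^2\,dt .
\]

\begin{defi}
A number $s>0$ is admissible for $M$ if, for every choice of levels and every $p\in[0,\infty)^d$,
\begin{equation}\label{eq:adm}
\log\det(\Id+Q_p)\ls\eta N+s^2|p| .
\end{equation}
\end{defi}

\begin{prop}\label{pr:adm}
If $s$ is admissible for $M$, then $\disc(M)\ls Cs\sqrt{\log(e+1/s)}$.
\end{prop}

We first pass, at a small cost, to a Gaussian vector for which every row has small variance. The weights $p$ are chosen by maximizing a log-determinant, as in the theory of optimal designs \cite{KW}.

\begin{lema}\label{le:tilt}
Let $s$ be admissible and fix a choice of levels. There is a centered Gaussian vector $Y\in\R^N$ with covariance at most $\Id$ such that
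\begin{align}
&\E(MY(t))_i^2\ls2s^2 &&\text{for all $i$ and $t$},\label{eq:var}\\
&\P(G\in E)\gs e^{-\eta N}\P(Y\in E) &&\text{for all Borel $E\subset\R^N$}.\label{eq:dens}
\end{align}
\end{lema}

\begin{dwd}
Let $\Psi(p)=\log\det(\Id+Q_p)-2s^2|p|$. By \eqref{eq:adm} we have $\Psi(p)\ls\eta N-s^2|p|$, so $\Psi$ attains its maximum over $[0,\infty)^d$ at some $p$. Since $\Psi(p)\gs\Psi(0)=0$, we get $s^2|p|\ls\eta N$. Using \eqref{eq:adm} again,
\[
\log\det(\Id+Q_p)\ls2\eta N .
\]
Let $Y$ have covariance $(\Id+Q_p)^{-1}$. Its density with respect to the law of $G$ is
\[
\det(\Id+Q_p)^{1/2}e^{-\langle Q_px,x\rangle/2}\ls e^{\eta N},
\]
which gives \eqref{eq:dens}. At the maximum $\partial_i\Psi(p)\ls0$, that is,
\[
\int_0^1\E(MY(t))_i^2\,dt=\tr\big((\Id+Q_p)^{-1}Q_{e_i}\big)\ls2s^2 .
\]

It remains to see that the integrand does not depend on $t$. Let $k^*=\max_jk_j$, and consider the maps of $[0,1)$ that flip a fixed subset of the first $k^*$ binary digits. Each of them preserves Lebesgue measure and permutes every $\ccI_k$. It therefore induces a permutation of the coordinates of $\R^N$ that preserves $Q_p$, and hence the law of $Y$. These maps act transitively on $\ccI_{k^*}$, so \eqref{eq:var} follows.
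\end{dwd}

We shall use \v Sid\'ak's inequality \cite{Sid}: for finitely many centered jointly Gaussian variables $g_\alpha$ and numbers $b_\alpha\gs0$,
\[
\P(|g_\alpha|\ls b_\alpha\text{ for all }\alpha)\gs\prod_\alpha\P(|g_\alpha|\ls b_\alpha).
\]

\begin{dwd}[Proof of Proposition \ref{pr:adm}]
Fix a choice of levels and take $Y$ from Lemma \ref{le:tilt}. Put $w_i=\sum_jM_{ij}^2N_j$. The bound on the column norms gives
\begin{equation}\label{eq:w}
\sum_iw_i\ls N .
\end{equation}
We may ignore zero rows. For each other row let $h_i$ be the least integer, possibly negative, with $w_i\ls s^22^{h_i}$. Then $2^{h_i}<2w_i/s^2$. We decompose $(MY(t))_i=\sum_{m\gs0}T_{i,m}(t)$, where
\[
T_{i,0}(t)=\sum_{j:\,k_j\ls h_i}M_{ij}Y_j(t),\qquad
T_{i,m}(t)=\sum_{j:\,k_j=h_i+m}M_{ij}Y_j(t)\quad(m\gs1).
\]
The covariance of $Y$ is at most $\Id$, so for $m\gs1$
\[
\E T_{i,m}(t)^2\ls\sum_{j:\,k_j=h_i+m}M_{ij}^2\ls w_i2^{-h_i-m}\ls s^22^{-m}.
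\]
In the same way $\sum_{m\gs1}T_{i,m}(t)$ has variance at most $s^2$. By \eqref{eq:var} and the triangle inequality, $T_{i,0}(t)$ has standard deviation at most $(\sqrt2+1)s$. So for every $m\gs0$ the standard deviation of $T_{i,m}(t)$ is at most $3s2^{-m/2}$.

Set
\[
q_m=\eta\min(1,s^2)4^{-m},\qquad b_m=3s2^{-m/2}\sqrt{2\log(1/q_m)} .
\]
The tail bound $\P(|g|>u)\ls e^{-u^2/2}$ gives $\P(|T_{i,m}(t)|>b_m)\ls q_m$. The function $T_{i,m}$ vanishes if $h_i+m<0$, and otherwise it is constant on each interval of $\ccI_{h_i+m}$. Thus the condition $\sup_t|T_{i,m}(t)|\ls b_m$ involves at most $2^{h_i+m}$ Gaussian variables. Only finitely many of the functions $T_{i,m}$ are nonzero. By \eqref{eq:w},
\[
\sum_i\sum_{m\gs0}2^{h_i+m}q_m\ls\sum_i2\eta s^22^{h_i}\ls4\eta\sum_iw_i\ls4\eta N .
\]
Since $1-q_m\gs e^{-2q_m}$, \v Sid\'ak's inequality shows that all these conditions hold together with probability at least $e^{-8\eta N}$. When they do, $Y\in K^\sharp$, where
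\[
K=\{x\in\R^n:\ \|Mx\|_\infty\ls b\},\qquad b=\sum_{m\gs0}b_m\ls Cs\sqrt{\log(e+1/s)} .
\]
By \eqref{eq:dens} we obtain $\P(G\in K^\sharp)\gs e^{-9\eta N}>e^{-N/36}$. The set $K$ does not depend on the levels, so Proposition \ref{pr:crit} gives $\disc(M)\ls3b$.
\end{dwd}

\section{How to split the determinant}\label{sec:det}

We now look for admissible numbers. Fix the levels and $p$, and put
\[
S_k=\{j:\ k_j\gs k\},\qquad n_k=|S_k|,\qquad u_j=\diag(\sqrt{p_i})\,v_j .
\]
Note that
\begin{equation}\label{eq:nk}
\sum_{k\gs0}2^kn_k=\sum_j\sum_{k=0}^{k_j}2^k\ls2N .
\end{equation}
The Haar basis splits $Q_p$ according to scale.

\begin{lema}\label{le:haar}
We have
\[
\log\det(\Id+Q_p)\ls\sum_{k\gs0}2^k\log\det\Big(\Id+\sum_{j\in S_k}\frac{u_ju_j^T}{N_j}\Big).
\]
\end{lema}

\begin{dwd}
Let $\ccH_0$ consist of the constant function $1$. For $k\gs1$ let $\ccH_k$ consist of the $2^{k-1}$ Haar functions supported on the intervals of $\ccI_{k-1}$, normalized in $L^2$. Then $\ccH_0\cup\dots\cup\ccH_k$ is an orthonormal basis of the functions that are constant on the intervals of $\ccI_k$.

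Since $\sum_Ix_{j,I}^2=N_j\int_0^1x_j(t)^2dt$, the numbers
\[
\xi_{j,f}=\sqrt{N_j}\int_0^1x_j(t)f(t)\,dt,\qquad f\in\ccH_k,\ j\in S_k,\ k\gs0,
\]
are orthonormal coordinates on $\R^N$. By Parseval's identity,
\[
\langle Q_px,x\rangle=\sum_{k\gs0}\sum_{f\in\ccH_k}\Big\|\sum_{j\in S_k}\frac{\xi_{j,f}}{\sqrt{N_j}}\,u_j\Big\|_2^2 .
\]
In these coordinates $Q_p$ is block diagonal. For each $k$ it has $|\ccH_k|\ls2^k$ blocks equal to $B_k^TB_k$, where $B_k$ has the columns $u_j/\sqrt{N_j}$, $j\in S_k$. Finally, $\det(\Id+B_k^TB_k)=\det(\Id+B_kB_k^T)\gs1$.
\end{dwd}

At a single scale the Cauchy--Binet formula brings in $D(M)$, as it does in \cite{Mat,MNT}. The difficulty is that the number of scales is unbounded. We use the column norms to show that each row needs the Cauchy--Binet estimate at only $O(\log(e/D))$ scales.

\begin{prop}\label{pr:det}
Let $D=D(M)$. For a universal $C\gs1$, both $CD\sqrt{\log(e/D)}$ and $CD\sqrt{\log2n}$ are admissible for $M$.
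\end{prop}

\begin{dwd}
For $R\subset[d]$ let $\Delta_k(R)$ be the logarithm of the principal minor indexed by $R$ of the matrix
\[
\Id+2^{-k}\sum_{j\in S_k}u_ju_j^T,
\]
with $\Delta_k(\emptyset)=0$. As $N_j\gs2^k$ on $S_k$, Lemma \ref{le:haar} gives
\begin{equation}\label{eq:sum}
\log\det(\Id+Q_p)\ls\sum_{k\gs0}2^k\Delta_k([d]).
\end{equation}

Fix $k$ and write $r_i=2^{-k}p_i$ and $p(R)=\sum_{i\in R}p_i$. Expanding in principal minors and applying the Cauchy--Binet formula, we get
\begin{align*}
e^{\Delta_k(R)}&=\sum_{l\gs0}\ \sum_{\substack{I\subset R,\ J\subset S_k\\|I|=|J|=l}}(\det M_{I,J})^2\prod_{i\in I}r_i\\
&\ls\sum_{l\gs0}D^{2l}\,\frac{n_k^l}{l!}\,\frac{(2^{-k}p(R))^l}{l!}
\ls\exp\Big(2D\sqrt{2^{-k}n_k\,p(R)}\Big).
\end{align*}
The last step uses $\sum_l(y^l/l!)^2\ls e^{2y}$ for $y\gs0$. Therefore
\begin{equation}\label{eq:CB}
2^k\Delta_k(R)\ls2D\sqrt{2^kn_k\,p(R)} .
\end{equation}

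Let $\theta=\eta/6$ and divide the rows into three classes:
\[
R_k^-=\{i:\ r_i\ls\theta\},\qquad R_k^0=\{i:\ \theta<r_i\ls D^{-2}\},\qquad R_k^+=\{i:\ r_i>D^{-2}\}.
\]
The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer's inequality). Hence
\[
\Delta_k([d])\ls\Delta_k(R_k^-)+\Delta_k(R_k^0)+\Delta_k(R_k^+).
\]
With blocks of size one it also gives $\Delta_k(R)\ls\sum_{i\in R}\log(1+r_i\tau_i)$, where $\tau_i=\sum_{j\in S_k}M_{ij}^2$. Since $M$ is a Koml\'os matrix, $\sum_i\tau_i\ls n_k$.

On $R_k^-$ we use $\log(1+r_i\tau_i)\ls\theta\tau_i$. On $R_k^0$ we use \eqref{eq:CB} and the inequality between the arithmetic and geometric means. On $R_k^+$ we have $r_i>1>\theta$, so $1+r_i\tau_i\ls(r_i/\theta)(1+\theta\tau_i)$. This yields
\begin{align*}
2^k\Delta_k(R_k^-)&\ls\theta2^kn_k,\\
2^k\Delta_k(R_k^0)&\ls\theta2^kn_k+\theta^{-1}D^2p(R_k^0),\\
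2^k\Delta_k(R_k^+)&\ls\theta2^kn_k+\sum_{i\in R_k^+}2^k\log\frac{p_i}{\theta2^k}.
\end{align*}

We sum these bounds over $k$. By \eqref{eq:nk} the terms $\theta2^kn_k$ contribute at most $6\theta N=\eta N$. Put $\Lambda=\log(1/(\theta D^2))$. A given row belongs to $R_k^0$ for at most $1+\Lambda/\log2$ values of $k$, so
\[
\sum_kp(R_k^0)\ls(1+2\Lambda)|p| .
\]
For a given row $i$ with $p_i>0$, the condition $i\in R_k^+$ means that $y_k=2^k/(D^2p_i)<1$. These $y_k$ form a geometric progression with ratio $2$. So $\sum y_k\ls2$ and $\sum y_k\log(1/y_k)\ls\sum\sqrt{y_k}\ls4$, and therefore
\[
\sum_{k:\,i\in R_k^+}2^k\log\frac{p_i}{\theta2^k}
=D^2p_i\sum_{k:\,y_k<1}y_k\Big(\Lambda+\log\frac1{y_k}\Big)\ls(2\Lambda+4)D^2p_i .
\]
Since $\Lambda\ls C\log(e/D)$, inequality \eqref{eq:sum} becomes
\[
\log\det(\Id+Q_p)\ls\eta N+CD^2\log(e/D)\,|p| ,
\]
which is the first assertion.

For the second, group the indices $k$ with $n_k\gs1$ by the value of $\lfloor\log_2n_k\rfloor$. There are at most $1+\log_2n$ groups. If $k'$ is the largest index in a group, then $n_k\ls2n_{k'}$ throughout the group, so its terms $\sqrt{2^kn_k}$ add up to at most $5\sqrt{2^{k'}n_{k'}}$. The Cauchy--Schwarz inequality and \eqref{eq:nk} give
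\[
\sum_k\sqrt{2^kn_k}\ls5\sqrt{2N(1+\log_2n)} .
\]
Now \eqref{eq:sum} and \eqref{eq:CB} with $R=[d]$ show that
\[
\log\det(\Id+Q_p)\ls CD\sqrt{N|p|\log2n}\ls\eta N+CD^2|p|\log2n .
\]
\end{dwd}

\begin{dwd}[Proof of \eqref{eq:main} and \eqref{eq:main2}]
Each of the two admissible numbers $s$ from Proposition \ref{pr:det} is at least $D$. Hence $\log(e+1/s)\ls2\log(e/D)$, and Proposition \ref{pr:adm} gives both inequalities for $\disc(M)$. Deleting columns does not increase $D$ or $n$. Both right-hand sides are nondecreasing in $D\in(0,1]$ and in $n$, so the same bounds hold for every $\disc(M_S)$.
\end{dwd}

\begin{dwd}[Proof of Theorem \ref{th:gamma}]
The factorization $M=\Id\cdot M$ shows that $\gamma\ls1$. Fix the levels and $p$. Let $B$ have the columns $\sqrt{N_j}\,u_j$, $j\in[n]$, and let $\sigma_l$ be its nonzero singular values. An optimal factorization $M=UW$ gives
\begin{equation}\label{eq:nuc}
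\sum_l\sigma_l\ls\|\diag(\sqrt{p_i})\,U\|_{HS}\,\|W\diag(\sqrt{N_j})\|_{HS}\ls\gamma\sqrt{|p|N}.
\end{equation}
On $S_k$ we have $1/N_j\ls4^{-k}N_j$, so Lemma \ref{le:haar} yields
\[
\log\det(\Id+Q_p)\ls\sum_{k\gs0}2^k\log\det(\Id+4^{-k}BB^T)=\sum_l\sum_{k\gs0}2^k\log(1+4^{-k}\sigma_l^2).
\]
In the inner sum the terms with $2^k\gs\sigma_l$ add up to at most $2\sigma_l$. A term with $y=2^k/\sigma_l<1$ is at most $\sigma_ly(\log2+2\log(1/y))$, and as above these terms add up to at most $10\sigma_l$. Thus
\[
\log\det(\Id+Q_p)\ls12\gamma\sqrt{|p|N}\ls\eta N+(120\gamma)^2|p| .
\]
So $120\gamma$ is admissible, and Proposition \ref{pr:adm} bounds $\disc(M)$. The bound passes to every $M_S$, because $\gamma_2(M_S)\ls\gamma$ and $x\sqrt{\log(e/x)}$ increases on $(0,1]$.
\end{dwd}

\section{Optimality and consequences}\label{sec:last}

We first complete Theorem \ref{th:main}. The example is the tree matrix used by Kunisky \cite{Kun}, with a different normalization. Its subdeterminants were estimated by Li and Nikolov \cite{LN}.

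\begin{dwd}[Proof of the converse in Theorem \ref{th:main}]
Let $A$ have rows indexed by $J\in\ccI_m$ and columns indexed by $I\in\ccI_0\cup\dots\cup\ccI_{m-1}$. Set $A_{J,I}=1$ if $J$ lies in the left half of $I$, $A_{J,I}=-1$ if it lies in the right half, and $A_{J,I}=0$ otherwise.

Given signs $x_I$, start from $[0,1)$ and repeatedly pass to the left half of the current interval $I$ if $x_I=1$, and to the right half otherwise. We arrive at a row $J$ with $(Ax)_J=m$. Hence $\disc(A)=m$.

A $0/1$ matrix with consecutive ones in every column is totally unimodular. Each column of $A$ is a difference of two such columns. By multilinearity every $k\times k$ minor of $A$ is at most $2^k$ in absolute value, so $D(A)\ls2$.

The largest column norm of $A$ is $2^{m/2}$. Take the least $m$ with $2\cdot2^{-m/2}\ls\delta$. Then $M=2^{-m/2}A$ is a Koml\'os matrix with $D(M)\ls\delta$ and $\disc(M)=m2^{-m/2}\gs c\,\delta\log(e/\delta)$.
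\end{dwd}

The rows of $A$ have norm $\sqrt m$, so $2^{-m/2}\ls\gamma_2(M)\ls\sqrt m\,2^{-m/2}$. The same matrices therefore attain the order in Theorem \ref{th:gamma}.

\begin{dwd}[Proof of Corollary \ref{co:sparse}]
We may assume that the matrices are nonzero. The columns of $A$ have norm at most $\sqrt t\,D(A)$, so the first claim follows from \eqref{eq:scaled}.

Now let $A$ be formed by the rows of $A_1,\ldots,A_k$. Matou\v sek \cite{Mat} proved that $D(A)\ls\sqrt{ek}\max_lD(A_l)$, and this is at most $2H\sqrt{ek}$ by the lower estimate in Theorem \ref{th:JR}. The entries of $A$ are at most $H$ in absolute value, so its columns have norm at most $\rho=2H\sqrt{ekt}$. Thus $A/\rho$ is a Koml\'os matrix with $D(A/\rho)\ls t^{-1/2}$. By \eqref{eq:main},
\[
\herdisc(A)\ls C\rho\,t^{-1/2}\log(e\sqrt t)\ls CH\sqrt k\log2t .
\]
\end{dwd}

\begin{dwd}[Proof of Corollary \ref{co:var}]
Deterministic signings give $\zeta\ls\herdisc(M)^2$. For the upper bound we use the Euclidean form of the argument of \cite{LSV}; see also \cite{Lar}. Let $B$ be a nonsingular $k\times k$ submatrix of $M$. By the definition of $\zeta$, each subset of its columns has a signed sum of Euclidean norm at most $\sqrt{k\zeta}$.

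Let $y\in2^{-l}\mathbb Z^k$ with $l\gs1$. Take such a signing of the coordinates in which $2^ly$ is odd, multiply it by $2^{-l}$ and add it to $y$. The result lies in $2^{-l+1}\mathbb Z^k$, and $By$ has moved by at most $2^{-l}\sqrt{k\zeta}$. By iteration and density, every point of $\R^k$ is within $\sqrt{k\zeta}$ of the lattice $B\mathbb Z^k$. So $|\det B|$ is at most the volume of a ball of this radius, which is at most $(2\pi e\zeta)^{k/2}$. Hence $D(M)\ls\min(1,\sqrt{2\pi e\zeta})$, and \eqref{eq:main} gives the claim.
\end{dwd}

Finally we compare the bounds on an example. Let $n=2^m$ with $m\gs2$, and let $A$ be the incidence matrix with columns indexed by $\ccI_m$ and rows indexed by $\ccI_0\cup\dots\cup\ccI_m$. It is totally unimodular, so $D(A)=\herdisc(A)=1$. Its columns have norm $\sqrt{m+1}$.

Multiply the rows from $\ccI_l$ by $(2^l(m+1))^{-1/2}$ and all columns by $n^{-1/2}$. The resulting matrix $B$ satisfies
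\[
B^TB=\frac1{m+1}\sum_{l=0}^m4^{-l}E_l,
\]
where $E_l$ is the orthogonal projection onto the vectors constant on the intervals of $\ccI_l$. So each function in $\ccH_l$, $l\ls m$, gives a singular value of at least $2^{-l}(m+1)^{-1/2}$. The squared row multipliers add up to $1$, and so do the squared column multipliers. Arguing as in \eqref{eq:nuc}, we get $\gamma_2(A)\gs\frac12\sqrt{m+1}$. Thus the Koml\'os matrix $A/\sqrt{m+1}$ has $\gamma\gs1/2$ and $D=(m+1)^{-1/2}$.

Now take the dyadic intervals of three arbitrary orderings of the same $n$ points. For this set system Theorems \ref{th:GFL} and \ref{th:gamma} give discrepancy $O(\sqrt{\log n})$, and Theorem \ref{th:JR} gives $O(\log n)$. Corollary \ref{co:sparse}, with $H=1$ and $t=m+1$, gives $O(\log\log n)$.

\end{document}
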